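\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{Adam-family Methods with Decoupled Regularization:\\ Strict Convexity Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Xiao and Toh showed that Adam-family methods converge on nonsmooth nonconvex losses with non-diminishing stepsizes, and approximate SGD, when the weight decay is kept out of the momentum. We ask which other regularizers can be decoupled in this way. Within a class of definable supercoercive regularizers that is built from smooth, separable, polyhedral and group-norm terms, the answer is exactly the (essentially) strictly convex ones. For these, the methods converge for every path-differentiable loss with the weak Sard property and every bounded preconditioner. They approximate stochastic mirror descent with the regularizer as its kernel, so SGD appears only because weight decay is quadratic. Neither strong convexity nor differentiability is needed. For every other regularizer in the class, we construct a smooth convex loss with two samples on which, under a logarithmic momentum schedule, every preconditioner fails almost surely. For smooth regularizers, no nonincreasing schedule restores the guarantee either. Finally, we give a small change to the momentum update that restores convergence.
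\end{abstract}

\section{Introduction}

This paper is concerned with the regularized stochastic optimization problem
\begin{equation}\label{ROP}\tag{ROP}
\min_{x\in\R^n}\quad g(x):=f(x)+R(x),\qquad R=R_1+R_2 .
\end{equation}
The loss $f$ is locally Lipschitz and need not be Clarke regular, as happens for ReLU networks. The function $R_1$ has a Lipschitz gradient and may be nonconvex. The function $R_2$ is convex, and may be nonsmooth or encode constraints.

\paragraph{Existing works on decoupled weight decay}
The most common regularizer is the weight decay $R(x)=\frac\sigma2\norm{x}^2$. Adam \cite{KB} passes its gradient through the moment estimates, whereas AdamW \cite{LH} applies it separately. Ding, Xiao and Toh \cite{DXT} introduced a decoupled scheme that still minimizes $g$:
\begin{equation}\label{AFMDW}\tag{AFMDW}
m_{k+1}=(1-\theta_k)m_k+\theta_kg_k,\qquad
x_{k+1}=x_k-\eta_kH(v_{k+1})\odot(m_{k+1}+\sigma x_k).
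\end{equation}
Here $g_k$ is a stochastic subgradient of $f$ alone, and $H(v_{k+1})$ is the preconditioner of Adam or one of its variants. Using conservative fields \cite{BP} and stochastic approximation \cite{BHS,DDKL}, they prove that all cluster points are stationary when $\theta_k\to0$, although $\eta_k$ does not tend to zero \cite[Theorem 3.8]{DXT}. Their key observation is that $x_k$ approaches $-m_k/\sigma$, and that the latter sequence is an inexact SGD sequence.

\paragraph{Existing works on general regularizers}
Other regularizers are also kept out of the momentum in practice. Examples are the $p$-norm weight decay of \cite{OL} and the proximal framework ProxGen \cite{YLY}, whose guarantee is for smooth losses and has an error floor that depends on the batch size. The analyses of RAMDA \cite{HL}, of the normal map method \cite{QJM} and of proximal Adam \cite{ZH} also assume a smooth loss. In addition, \cite{HL} conditions on the convergence of the iterates, and \cite{ZH} assumes that the momentum is aligned with the gradient.

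For losses without Clarke regularity, proximal subgradient methods \cite{DDKL} and Bregman subgradient methods \cite{DT} are known to converge with diminishing stepsizes. The work of Ding and Toh \cite{DT} is the closest to our convergence analysis. It studies the mirror inclusion for a differentiable Legendre kernel on $\R^n$, with absolutely continuous primal trajectories.

\paragraph{Challenges from non-quadratic regularizers}
The proof in \cite{DXT} rests on the linearity of $x\mapsto\sigma x$, so it does not show which property of weight decay matters. A heuristic is given by the smooth model $\dot m=\theta(\nabla f(x)-m)$, $\dot x=-\eta(m+\nabla R(x))$, which is equivalent to
\[
\ddot x+\big(\theta I+\eta\nabla^2R(x)\big)\dot x+\theta\eta\nabla g(x)=0 .
\]
This system has Hessian-driven damping, as in \cite{AABR}, and the curvature of $R$ is the only damping that remains as $\theta\to0$. The heuristic does not decide what happens when the curvature vanishes somewhere, as for $R(x)=\norm{x}_4^4$. In that case $(\nabla R)^{-1}$ maps some Lipschitz arcs to arcs of infinite length, along which the chain rule for conservative fields is unavailable. Nor does it decide whether an adaptive preconditioner can supply the missing damping. This leads to the following question.
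\begin{quote}
Which regularizers can be decoupled from the momentum of an Adam-family method, so that the method converges with non-diminishing stepsizes on nonsmooth nonconvex losses?
\end{quote}

\paragraph{Contributions}
We study Adam-family methods with decoupled regularization,
\begin{equation}\label{FW}\tag{AFMDR}
\left\{\begin{aligned}
&g_k=d_k+\xi_{k+1},\qquad m_{k+1}=(1-\theta_k)m_k+\theta_kg_k,\\
&x_{k+1}=\mathop{\rm argmin}_{x\in\R^n}\ \ip{m_{k+1}+\nabla R_1(x_k),x}+R_2(x)+\tfrac12\ip{x-x_k,P_k^{-1}(x-x_k)} .
\end{aligned}\right.
\end{equation}
Here $d_k$ is an approximate subgradient of $f$ at $x_k$, $\xi_{k+1}$ is noise, and the matrix $P_k$ combines the stepsize and the preconditioner. The choice $P_k=\eta_k\operatorname{Diag}(H(v_{k+1}))$, $R_1=\frac\sigma2\norm{\cdot}^2$, $R_2=0$ gives \eqref{AFMDW}. The choice $R_1=0$ gives the update of \cite{YLY}.
\begin{itemize}
\item {\bf Convergence under strict convexity}

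If $R$ is strictly convex and is smooth on finitely many flat pieces (Definition \ref{flat}), then all cluster points of \eqref{FW} are stationary (Theorem \ref{conv}). The iterates approximate mirror descent with kernel $R$. This kernel may be nonsmooth, extended-valued and degenerate, and we do not require absolutely continuous primal trajectories. An example in $\R^4$ with a periodic mirror flow shows that the flatness condition cannot be omitted.

\item {\bf Non-convergence without strict convexity}

If $R$ is not (essentially) strictly convex, there is a smooth convex loss on which \eqref{FW} fails almost surely for every preconditioner, under a logarithmic schedule $\{\theta_k\}$ (Theorem \ref{failA}). When $R_2=0$, the scalar preconditioner fails under every nonincreasing schedule (Theorem \ref{failB}). These results give the characterization in Theorem \ref{char}. We know of no earlier result of this kind.

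\item {\bf A remedy for the remaining regularizers}

Adding a suitable convex term to the decoupled part, and subtracting it inside the momentum, restores convergence without changing the objective (Theorem \ref{app}).
\end{itemize}

\paragraph{Organization}
Section 2 collects the tools. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 applies the results to the Adam preconditioner, and Section 6 concludes.

\section{Preliminaries}

\subsection{Notations}
We write $\lambda_k:=\sum_{j<k}\theta_j$, $\Delta_k:=x_{k+1}-x_k$ and $u_k:=-m_k$. The letters $c,C$ denote positive constants that may change between lines. They may depend on the sample path, but not on $k$. For a set-valued mapping $\D$, the set $\D^\delta(x)$ consists of the points within distance $\delta$ of $\D(x')$ for some $x'$ with $\norm{x'-x}\le\delta$.

\subsection{Nonsmooth analysis}
A \emph{conservative field} for a locally Lipschitz function $f$ is a locally bounded mapping $\D_f$, with closed graph and nonempty values, such that every absolutely continuous curve $\gamma$ satisfies, for almost every $t$,
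\begin{equation}\label{chain}
(f\circ\gamma)'(t)=\ip{d,\gamma'(t)}\quad\text{for all }d\in\D_f(\gamma(t)).
\end{equation}
A function with such a field is called \emph{path-differentiable} \cite{BP}.

Let $\nabla R_1$ be $L$-Lipschitz, and let $R_2$ be proper, lower semicontinuous and convex. Then $\partial R:=\nabla R_1+\partial R_2$ is the Fr\'echet subdifferential of $R$, and
\begin{equation}\label{weak}
R(x')\ge R(x)+\ip{s,x'-x}-\tfrac L2\norm{x'-x}^2\qquad\text{for all }s\in\partial R(x).
\end{equation}
Hence $(R\circ\gamma)'(t)=\ip{s,\gamma'(t)}$ for all $s\in\partial R(\gamma(t))$, whenever both derivatives exist. We call $x$ \emph{stationary} if $0\in\D_f(x)+\partial R(x)$.

The function $R$ is \emph{supercoercive} if $R(x)/\norm{x}\to\infty$ as $\norm{x}\to\infty$. Its conjugate $R^*$ is then finite and locally Lipschitz. We call $R$ \emph{essentially strictly convex} if it is convex, and strictly convex on every convex subset of $\dom\partial R$. This is ordinary strict convexity when $\dom\partial R=\dom R$, for instance when $R$ is finite. A supercoercive convex $R$ is essentially strictly convex if and only if $R^*$ is $C^1$, that is, if and only if $R-\ip{u,\cdot}$ has a unique minimizer for every $u$ \cite[Theorems 25.5 and 26.3]{Roc}. We denote this minimizer by
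\[
T(u):=\nabla R^*(u).
\]

The word \emph{definable} refers to a fixed o-minimal structure on the real field. We use definable choice, the monotonicity theorem and $C^p$ cell decomposition \cite{vdD,vdDM}. The last result says that the domain of a definable mapping is a finite union of connected definable $C^p$ submanifolds, on each of which the mapping is $C^p$.

\subsection{Countably Lipschitz curves}
\begin{defin}
A mapping is countably Lipschitz if its domain is a countable union of compact sets, on each of which it is Lipschitz.
\end{defin}
Locally Lipschitz mappings on $\R_+$ or $\R^n$ have this property. So do all definable mappings, by cell decomposition. The property is preserved by sums, inner products and composition.

Let $\gamma:\R_+\to\R^n$ be Lipschitz on each of the compact sets $E_j$ that cover $\R_+$, and let $\gamma_j$ be a Lipschitz extension of $\gamma|_{E_j}$ to $\R$. We define $\dot\gamma:=\gamma_j'$ almost everywhere on $E_j$. Two Lipschitz curves have equal derivatives at almost every point where they agree. Hence $\dot\gamma$ is well defined almost everywhere, and it obeys the sum and product rules. Moreover, for any $E\subset\R_+$, all but countably many points of $E\cap E_j$ are accumulation points of $E\cap E_j$. Thus $\dot\gamma$ can be computed, almost everywhere on $E$, from difference quotients within the sets $E\cap E_j$.

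The next lemma is a version of a classical monotonicity criterion \cite[Chapter VII]{Saks}.

\begin{lem}\label{mono}
Let $\phi:\R_+\to\R$ be continuous and countably Lipschitz. If $\dot\phi\le0$ almost everywhere, then $\phi$ is nonincreasing.
\end{lem}
\begin{proof}
Let $E_j'$ be the set of $t\in E_j$ that are limits from the right of points of $E_j$ and satisfy $\phi_j'(t)<0$. Then $E_j\setminus E_j'$ is the union of a null set and a set on which $\phi_j'=0$. As $\phi_j$ is Lipschitz, $\phi(E_j\setminus E_j')$ is null.

Suppose $\phi(t_0)<\phi(t_1)$ with $t_0<t_1$. Choose $v\in(\phi(t_0),\phi(t_1))$ outside all these null sets, and let $\tau$ be the last time in $[t_0,t_1]$ with $\phi(\tau)=v$. Then $\phi>v$ on $(\tau,t_1]$. But $\tau\in E_j'$ for some $j$, so $\phi<v$ at points of $E_j$ just to the right of $\tau$. This is a contradiction.
\end{proof}

\subsection{Differential inclusions and martingales}
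The following statement combines \cite[Proposition 4.4]{Ben} with \cite[Theorem 4.2]{BHS}. For inexact evaluations, see \cite[Theorem 3.1]{DT} with the Euclidean kernel.

\begin{prop}\label{SA}
Let $F:\R^n\rightrightarrows\R^n$ be locally bounded, with closed graph and nonempty convex values. Let $u_{k+1}=u_k+\theta_k(h_k-\xi_{k+1})$, where $\theta_k>0$, $\sum_k\theta_k=\infty$, $\theta_k\log k\to0$, and $\{\xi_k\}$ is a uniformly bounded martingale difference sequence. Let $\bar u$ be the piecewise linear curve with $\bar u(\lambda_k)=u_k$.

Consider the event that $\{(u_k,h_k)\}$ is bounded and all its cluster points lie in the graph of $F$. Almost surely on this event, every sequence $t_j\to\infty$ has a subsequence along which $\bar u(t_j+\cdot)$ converges locally uniformly to a solution of $\dot u\in F(u)$.
\end{prop}

We also use the strong law for martingales \cite[Sections 12.13--12.14]{Wil}. If $\zeta_{k+1}$ is an $\F_{k+1}$-measurable uniform sign independent of $\F_k$, and $\beta_k$ is bounded and $\F_k$-measurable, then almost surely
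\begin{equation}\label{slln}
\textstyle\sum_{k<N}\beta_k\zeta_{k+1}=O(1)+o\big(\sum_{k<N}\beta_k^2\big).
\end{equation}

\section{Convergence with Strictly Convex Regularizers}

\subsection{Assumptions and basic estimates}
The following assumption on the regularizer is in force throughout the paper.

\begin{assumpt}\label{AR}
\begin{enumerate}
\item $\nabla R_1$ is $L$-Lipschitz, $R_2$ is proper, lower semicontinuous and convex, and $\dom R$ has nonempty interior.
\item $R$ is definable and supercoercive.
\end{enumerate}
\end{assumpt}

\begin{defin}\label{flat}
We say that $R$ has flat pieces if $\dom R$ is a finite union of sets, each open in some affine subspace, such that the restriction of $R$ to each set has a locally Lipschitz gradient.
\end{defin}

Functions with Lipschitz gradients, polyhedral functions and sums of Euclidean norms over groups of coordinates have flat pieces. So does every separable definable convex function, since each of its summands is $C^2$ on its domain off a finite set. This covers $\norm{x}_p^p$ for $p\ge1$, the entropy and box constraints. The property is preserved by sums.

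Our assumptions on the loss and on the framework are adapted from \cite{DXT}.

\begin{assumpt}\label{Af}
\begin{enumerate}
\item $f$ is path-differentiable, with a convex-valued conservative field $\D_f$.
\item The set of values of $g$ at stationary points has empty interior.
\end{enumerate}
\end{assumpt}

\begin{assumpt}\label{AF}
The iterates are adapted to a filtration $\{\F_k\}$, $x_0\in\dom R$, and the following hold.
\begin{enumerate}
\item $P_k$ is symmetric and $\F_{k+1}$-measurable, and $aI\preceq P_k\preceq bI$ for constants $0<a\le b$ with $bL<2$.
\item $\theta_k\in(0,1]$, $\sum_k\theta_k=\infty$ and $\theta_k\log k\to0$.
\item $d_k\in\D_f^{\delta_k}(x_k)$ with $\delta_k\to0$, and $\sup_k\norm{d_k}<\infty$ almost surely.
\item $\{\xi_k\}$ is a uniformly bounded martingale difference sequence.
\end{enumerate}
\end{assumpt}

Assumption \ref{Af}(2) holds when $f$ and $\D_f$ are definable. Indeed, the stationary set is then a finite union of connected $C^1$ manifolds on which $R$ is $C^1$, and \eqref{chain} and \eqref{weak} show that $g$ is constant on each. For weight decay, $bL<2$ is the stepsize bound of \cite{DXT}, and for $R_1=0$ it is no restriction. The sequence $\{d_k\}$ is bounded if either $\D_f$ or $\{x_k\}$ is bounded.

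We start with a consequence of definability.

\begin{lem}\label{growth}
For $K\ge0$, let $S_K$ be the set of points $x$ for which some $s\in\partial R(x)$ satisfies $\norm{s}\le K$ or $s\in-\R_+x$. Then $S_K$ is bounded.
\end{lem}
\begin{proof}
Otherwise definable choice gives a definable curve $x(t)\in S_K$ with $\norm{x(t)}=t$ for all large $t$. Let $s(t)$ be a corresponding subgradient. For large $t$, both $x$ and $R\circ x$ are $C^1$, and each $x_i'$ is monotone. Since $|x_i(t)|\le t$, the derivative $x'$ is bounded for large $t$. Now $(R\circ x)'=\ip{s,x'}$. This is at most $K\norm{x'}$ if $\norm{s}\le K$. It is at most $0$ if $s\in-\R_+x$, because $\ip{x,x'}=t$. Hence $R(x(t))\le Ct$, which contradicts supercoercivity.
\end{proof}

The next two lemmas are pathwise. They use only Assumption \ref{AF}(1)--(2) and the boundedness of $\{g_k\}$. The first one begins with the standard estimates for a forward--backward step.

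\begin{lem}\label{step}
Let $c_0:=\frac1b-\frac L2>0$ and $z_{k+1}:=\nabla R_1(x_{k+1})-\nabla R_1(x_k)-P_k^{-1}\Delta_k$. Then
\begin{gather}
R(x_{k+1})-R(x_k)+\ip{m_{k+1},\Delta_k}\le-c_0\norm{\Delta_k}^2,\label{dec}\\
z_{k+1}\in m_{k+1}+\partial R(x_{k+1}),\qquad\norm{z_{k+1}}\le(L+1/a)\norm{\Delta_k}.\label{res}
\end{gather}
Moreover, $\{m_k\}$, $\{x_k\}$ and $\{R(x_k)\}$ are bounded.
\end{lem}
\begin{proof}
By optimality, $s:=-m_{k+1}-\nabla R_1(x_k)-P_k^{-1}\Delta_k$ lies in $\partial R_2(x_{k+1})$. This gives \eqref{res}. To obtain \eqref{dec}, add the inequalities
\[
R_2(x_{k+1})-R_2(x_k)\le\ip{s,\Delta_k},\qquad R_1(x_{k+1})-R_1(x_k)\le\ip{\nabla R_1(x_k),\Delta_k}+\tfrac L2\norm{\Delta_k}^2 .
\]

Each $m_k$ is a convex combination of $m_0,g_0,\dots,g_{k-1}$, so $M:=\sup_k\norm{m_k}<\infty$. If $\norm{\Delta_k}\ge M/c_0$, then $R(x_{k+1})\le R(x_k)$ by \eqref{dec}. Otherwise, by \eqref{res}, $\partial R(x_{k+1})$ has an element of norm at most $K:=M+(L+1/a)M/c_0$. Then $x_{k+1}\in S_K$, and \eqref{weak} with $x'=x_0$ gives $R(x_{k+1})\le C$. Thus $R(x_{k+1})\le\max\{R(x_k),C\}$ for all $k$, and the claim follows from supercoercivity.
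\end{proof}

For convex $R$, the Fenchel gap takes the place of the linear contraction in \cite[Lemma 3.5]{DXT}.

\begin{lem}\label{gap}
Suppose $R$ is convex, and let $G_k:=R(x_k)+R^*(u_k)-\ip{u_k,x_k}\ge0$. Then, for $k\ge1$,
\begin{equation}\label{G}
G_{k+1}\le G_k+C\theta_k-c\norm{z_{k+1}}^2,\qquad|G_k|\le C\norm{z_k},\qquad G_k\to0 .
\end{equation}
If $R$ is essentially strictly convex and $y_k:=T(u_k)$, then $x_k-y_k\to0$ and $g(x_k)-g(y_k)\to0$.
\end{lem}
\begin{proof}
Replacing $u_k$ by $u_{k+1}$ changes the gap by at most $C\theta_k$, because $R^*$ is locally Lipschitz and the iterates are bounded. Replacing $x_k$ by $x_{k+1}$ then lowers it by at least $c\norm{z_{k+1}}^2$, by Lemma \ref{step}. This is the first inequality. For the second, take $y\in\partial R^*(u_k)$, which is bounded uniformly in $k$. It minimizes the convex function $R-\ip{u_k,\cdot}$, which has the subgradient $z_k$ at $x_k$. Hence $G_k\le\ip{z_k,x_k-y}$.

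It follows that $G_{k+1}+cG_{k+1}^2\le G_k+C\theta_k$. Given $\epsilon>0$, every large $k$ therefore satisfies $G_{k+1}\le\epsilon$ or $G_{k+1}\le G_k-c\epsilon^2/2$. So $G_k\to0$.

Finally, by lower semicontinuity, every cluster point $(x,u)$ of $\{(x_k,u_k)\}$ has zero gap, which means $x=T(u)$. Since $T$ is continuous, $x_k-y_k\to0$. Then $f(x_k)-f(y_k)\to0$ and $R(x_k)-R(y_k)=G_k+\ip{u_k,x_k-y_k}\to0$.
\end{proof}

\subsection{Convergence to stationary points}
Let $R$ be essentially strictly convex. We have $u_k\in\partial R(y_k)$ and $u_{k+1}=u_k-\theta_k(g_k+u_k)$. Therefore
\begin{equation}\label{MD}
y_{k+1}=\mathop{\rm argmin}_y\ \ip{g_k+u_k,y}+\frac1{\theta_k}\big(R(y)-R(y_k)-\ip{u_k,y-y_k}\big).
\end{equation}
This is a mirror descent step for $g$ with kernel $R$, in which the loss is sampled at the nearby point $x_k$. For convex losses and strongly convex $R$, the exact version of \eqref{MD} appears in \cite{Bach,Xiao}. The associated differential inclusion is
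\begin{equation}\label{DI}
\dot u\in-u-\D_f(T(u)).
\end{equation}
The following proposition provides its Lyapunov function. The decrease need not be strict, because $u$ can move while $T(u)$ rests at a kink of $R$.

\begin{prop}\label{Lyap}
Suppose Assumption \ref{Af}(1) holds and $R$ is essentially strictly convex. Let $u:\R_+\to\R^n$ solve \eqref{DI}, and let $y:=T\circ u$.
\begin{enumerate}
\item The function $g\circ y$ is nonincreasing.
\item Suppose that $R$ has flat pieces or is strongly convex. If $g\circ y$ is constant, then $y$ is constant and its value is a stationary point.
\end{enumerate}
\end{prop}
\begin{proof}
(1) The curve $u$ is locally Lipschitz, and $T$ is continuous and definable. So $y$ is continuous and countably Lipschitz. The same holds for $f\circ y$ and for $R\circ y=\ip{u,y}-R^*\circ u$. We have $-u-\dot u\in\D_f(y)$ almost everywhere. Applying \eqref{chain} to each Lipschitz extension $y_j$, we see that $f\circ y$ has derivative $\ip{-u-\dot u,\dot y}$ in the sense of Section 2.3. Since $\nabla R^*(u)=y$, the product rule shows that $R\circ y$ has derivative $\ip{u,\dot y}$. Hence $\phi:=g\circ y$ satisfies
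\[
\dot\phi=-\ip{\dot u,\dot y}\quad\text{almost everywhere}.
\]
As $T$ is monotone, $\ip{\dot u,\dot y}\ge0$ almost everywhere, and Lemma \ref{mono} applies.

(2) Now $\ip{\dot u,\dot y}=0$ almost everywhere. We claim that $\dot y=0$ almost everywhere. If $R$ is strongly convex, this follows from $\ip{\dot u,\dot y}\ge c\norm{\dot y}^2$.

If $R$ has flat pieces, cover $\dom R$ by countably many sets $B$ of the following kind: $B$ is a closed ball of an affine subspace $A$, and $R|_A$ has an $\ell$-Lipschitz gradient on the concentric ball of three times the radius, for some $\ell>0$. Fix such a $B$. Let $E:=y^{-1}(B)$, and let $w(t)$ be the orthogonal projection of $u(t)$ onto the direction space of $A$. For $t\in E$, the vector $w(t)$ is the gradient of $R|_A$ at $y(t)$. Cocoercivity, whose usual proof only involves points of the larger ball, gives
\[
\ip{u(t)-u(t'),y(t)-y(t')}\ge\ell^{-1}\norm{w(t)-w(t')}^2\qquad(t,t'\in E).
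\]
Thus $\dot w=0$ almost everywhere on $E$.

For $t\in E$, the functions $R-\ip{u(t),\cdot}$ and $R-\ip{w(t),\cdot}$ differ by a constant on $A$. So $y(t)$ is the unique minimizer of the latter over $A$, and $y(t)=T_A(w(t))$ for a definable mapping $T_A$. Since $T_A$ is countably Lipschitz, $E$ is a countable union of sets on each of which $\norm{y(t)-y(t')}\le C\norm{w(t)-w(t')}$ for some $C$. Hence $\dot y=0$ almost everywhere on $E$, and the claim follows.

Lemma \ref{mono}, applied to each coordinate of $\pm y$, shows that $y$ equals a constant $\bar y$. Then $u(t)\in\partial R(\bar y)$ for all $t$. Integrating \eqref{DI} gives $u(t)\in e^{-t}u(0)-(1-e^{-t})\D_f(\bar y)$, since $\D_f(\bar y)$ is convex and compact. Any cluster point of $u(t)$ as $t\to\infty$ therefore lies in $\partial R(\bar y)\cap(-\D_f(\bar y))$.
\end{proof}

We can now prove the convergence theorem. It contains \cite[Theorem 3.8]{DXT} as the case $R_1=\frac\sigma2\norm{\cdot}^2$, $R_2=0$, in which $y_k=-m_k/\sigma$.

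\begin{theo}\label{conv}
Suppose Assumptions \ref{AR}, \ref{Af} and \ref{AF} hold. Suppose that $R$ is essentially strictly convex and has flat pieces, or that $R$ is strongly convex. Then almost surely,
\begin{enumerate}
\item $\{x_k\}$ is bounded and $x_k-y_k\to0$, where $\{y_k\}$ is the mirror descent sequence \eqref{MD};
\item $\{g(x_k)\}$ converges;
\item every cluster point of $\{x_k\}$ is stationary.
\end{enumerate}
\end{theo}
\begin{proof}
Item (1) follows from Lemmas \ref{step} and \ref{gap}. It implies that every cluster point $(u,d)$ of $\{(u_k,d_k)\}$ satisfies $d\in\D_f(T(u))$. So Proposition \ref{SA} applies to \eqref{DI}. The function $V:=g\circ T$ is continuous, because $R(T(u))=\ip{u,T(u)}-R^*(u)$.

We use an upcrossing argument in the style of \cite{BHS,DDKL}. Suppose $V(\bar u(t))$ does not converge. Choose $v<v'$ strictly between its lower and upper limits, such that $v$ is not the value of $g$ at a stationary point. There are intervals $[t_j,t_j']$ with $t_j\to\infty$, on which $V\circ\bar u\ge v$, and with $V(\bar u(t_j))=v$ and $V(\bar u(t_j'))=v'$. Along a subsequence, $\bar u(t_j+\cdot)$ converges to a solution $u$ of \eqref{DI}, and $t_j'-t_j\to\tau\in[0,\infty]$.

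If $\tau<\infty$, then $V(u(\tau))=v'>V(u(0))$, contrary to Proposition \ref{Lyap}(1). If $\tau=\infty$, then $V\circ u\ge v=V(u(0))$, so $V\circ u$ is constant. By Proposition \ref{Lyap}(2), $T(u(0))$ is a stationary point with value $v$, which is again a contradiction. So $V(\bar u(t))$ converges, and Lemma \ref{gap} gives (2).

Finally, let $x_{k_j}\to\bar x$. Along a subsequence, $\bar u(\lambda_{k_j}+\cdot)$ converges to a solution $u$ with $T(u(0))=\bar x$, and $V\circ u$ is constant. Proposition \ref{Lyap}(2) gives (3).
\end{proof}

\subsection{Comments on the flatness condition}
For a general strictly convex kernel, $\ip{\dot u,\dot y}$ can vanish identically while both $u$ and $y$ move. The mirror flow can then cycle, even for a polynomial loss.

\begin{prop}\label{cycle}
There are a finite, strictly convex, supercoercive, semialgebraic $R$ and a cubic polynomial $f$ on $\R^4$ for which \eqref{DI} has a nonconstant periodic solution. Moreover, some run of \eqref{FW} that satisfies Assumption \ref{AF} has no stationary cluster point.
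\end{prop}
\begin{proof}
Identify $\R^4$ with $\mathbb C^2$. Let $X(t):=(e^{it},e^{2it})$, $U(t):=(4e^{it},-e^{2it})$, and
\[
R(x):=\max_{s\in[0,2\pi]}\Big\{\ip{U(s),x}+\tfrac1{100}\norm{x-X(s)}^4\Big\},\qquad
f(p,q):=-2|p|^2+\tfrac12|q|^2-2\operatorname{Im}(p^2\bar q).
\]
The function $R$ is semialgebraic and supercoercive. It is strictly convex, being an attained maximum of strictly convex functions. With $h:=1-\cos(t-s)$, we have $\ip{U(s),X(t)}=3-2h^2$ and $\norm{X(t)-X(s)}^2\le10h$. So at $x=X(t)$ the maximum is attained only for $s=t$ modulo $2\pi$. Hence $\partial R(X(t))=\{U(t)\}$ and $T(U(t))=X(t)$. Moreover,
\[
\nabla f(p,q)=(-4p-4i\bar pq,\ q+2ip^2),\qquad\text{so}\qquad\nabla f(X(t))=-U(t)-U'(t).
\]
Thus $U$ solves \eqref{DI}. No $X(t)$ is stationary, because $U'(t)\ne0$.

Take $R_1=0$, $P_k=I$, $\xi_k=0$, $m_0=-U(0)$ and $d_k:=-U(\lambda_k)-(U(\lambda_{k+1})-U(\lambda_k))/\theta_k$. Then $u_k=U(\lambda_k)$, and Lemma \ref{gap} gives $x_k-X(\lambda_k)\to0$. Hence $d_k-\nabla f(x_k)\to0$, so Assumption \ref{AF}(3) holds. All cluster points lie on the curve $X$.
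\end{proof}

This run uses the vanishing evaluation errors that Assumption \ref{AF}(3) permits. The counterexamples of the next section use exact sample gradients.

\section{Non-convergence without Strict Convexity}

In Sections 4.1--4.3, $R$ is any regularizer that satisfies Assumption \ref{AR} and is not essentially strictly convex. Flat pieces are not needed.

\subsection{Construction of the loss}
\begin{lem}\label{cases}
There are a point $x^*$ and a subgradient $s^*\in\partial R(x^*)$ for which one of the following holds.
\begin{enumerate}
\item[(I)] $R$ is convex, and $R-\ip{s^*,\cdot}$ is minimal on a segment $[x^*-re,x^*+re]$, with $r>0$ and $\norm{e}=1$.
\item[(II)] $R$ is $C^3$ near $x^*$, $\nabla^2R(x^*)$ has a negative eigenvalue, and $\nabla^2R$ has constant rank less than $n$ near $x^*$.
\item[(III)] $R$ is $C^3$ near $x^*$, and $\nabla^2R(x^*)$ is invertible and has a negative eigenvalue.
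\end{enumerate}
\end{lem}
\begin{proof}
If $R$ is convex, some $R-\ip{s^*,\cdot}$ has two minimizers, and (I) holds.

Suppose $R$ is nonconvex. It is $C^3$ on a definable open set $O$ of full measure in $\operatorname{int}\dom R$. Assume that $\nabla^2R\succeq0$ on $O$. For each direction, almost every line in that direction meets $(\operatorname{int}\dom R)\setminus O$ in a null definable set, hence in a finite set. On such a line, $R$ is convex between the exceptional points. Its slope can only jump upwards at them, since $R_1$ is $C^1$ and $R_2$ is convex. By continuity, $R$ is convex on $\operatorname{int}\dom R$. Its boundary values are limits along segments from the interior \cite[Theorem 7.5]{Roc}, so $R$ is convex, a contradiction.

Hence $\nabla^2R$ has a negative eigenvalue on a nonempty open subset of $O$. Choose $x^*$ to maximize the rank on this subset. The rank is then constant near $x^*$.
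\end{proof}

The recursion \eqref{FW} keeps its form if we translate $x$ by $x^*$ and move the linear term $\ip{s^*,\cdot}$ from $R_1$ to $f$, replacing $m_k$ by $m_k+s^*$. So we assume that $x^*=s^*=0$ and $R(0)=0$. With $\chi(t):=\sqrt{1+t^2}$, we define
\begin{equation}\label{loss}
f(x):=\chi(\ip{e,x})\quad\text{in case (I)},\qquad f(x):=K\chi(\norm{x})\quad\text{in cases (II) and (III)},
\end{equation}
and $\D_f:=\{\nabla f\}$. Here $K>L\chi(\rho)$, where $\rho$ bounds the norms of the points in the set $S_0$ of Lemma \ref{growth}. The loss $f$ is smooth, convex, Lipschitz and semialgebraic.

Every stationary point is a global minimizer of $g$. In case (I), $g$ is convex, and its minimizers satisfy $\ip{e,x}=0$. In the other cases, suppose $x\neq0$ is stationary. Then $s:=-Kx/\chi(\norm{x})\in\partial R(x)$, so $\norm{x}\le\rho$. Since $0\in\partial R(0)$, \eqref{weak} gives $\ip{s,x}\ge-L\norm{x}^2$, contrary to the choice of $K$. So $0$ is the only stationary point, and it is the minimizer of $g$.

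We write $f$ as the average of the two samples $f\pm\ip{e,\cdot}$. In cases (II) and (III), the unit vector $e$ is chosen in the proofs below. Independent uniform sampling gives
\begin{equation}\label{oracle}
g_k=\nabla f(x_k)+\zeta_{k+1}e,
\end{equation}
where $\zeta_{k+1}$ is a uniform sign independent of $\F_k$. Assumptions \ref{Af} and \ref{AF}(3)--(4) hold, and $\{x_k\}$ is bounded by Lemma \ref{step}.

Let $\Omega_0$ be the event that all cluster points of $\{x_k\}$ are stationary, and let $p_k:=\ip{e,x_k}$. On $\Omega_0$ we have $p_k\to0$ in case (I), and $x_k\to0$ otherwise. In either case $\nabla f(x_k)\to0$. Proposition \ref{SA} with $F(u)=-u$ then gives $\limsup\norm{\bar u(t)}\le\exp(-1)\limsup\norm{\bar u(t)}$. Thus, almost surely on $\Omega_0$,
\begin{equation}\label{incr}
m_k\to0,\qquad m_{k+1}-m_k=\theta_k(\zeta_{k+1}e+o(1)).
\end{equation}

\subsection{Arbitrary preconditioners}
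The next theorem shows that no preconditioner can make up for the lack of strict convexity. It covers the exponent $\gamma=3/2$, which is the one used in the experiments of \cite{DXT}.

\begin{theo}\label{failA}
There is a problem of the form \eqref{loss}--\eqref{oracle} with the following property. Let $\theta_k=\kappa(\log k)^{-\gamma}$ for large $k$, where $\kappa>0$ and $1<\gamma<2$. Then for every initial point and every $\{P_k\}$ satisfying Assumption \ref{AF}, the sequence $\{x_k\}$ almost surely has a non-stationary cluster point. In case (III), this holds for every schedule that satisfies Assumption \ref{AF}(2) and $\theta_{k+1}/\theta_k\to1$.
\end{theo}
\begin{proof}
We derive a contradiction on almost every path in $\Omega_0$. All estimates are for large $k$. Steps 1--3 treat cases (I) and (II), and Step 4 treats case (III).

\emph{Step 1.} We construct a sequence $\{G_k\}$ that satisfies \eqref{G}, and a sequence $\{w_k\}$ with
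\begin{equation}\label{w}
|w_k|\le C\big(\norm{z_k}+\sqrt{\theta_k}\big),\qquad w_{k+1}-w_k=-\theta_k(\zeta_{k+1}+o(1)).
\end{equation}

In case (I), take $G_k$ from Lemma \ref{gap} and $w_k:=\ip{e,u_k}$. All $g_k$ are multiples of $e$, so $\norm{u_k-w_ke}\le C\exp(-\lambda_k)\le\sqrt{\theta_k}$. Since $R\ge0$ and $R(\pm re)=0$, we have
\[
G_k\ge R^*(u_k)-\ip{u_k,x_k}\ge(r-|p_k|)|w_k|-C\sqrt{\theta_k}.
\]
Together with \eqref{G}, \eqref{incr} and $p_k\to0$, this gives \eqref{w}.

In case (II), choose $e\in\ker\nabla^2R(0)$. By the constant rank theorem, $\nabla R$ maps a neighborhood of $0$ onto a submanifold $\mathcal M$, as a submersion with connected fibers. The function $\ip{\nabla R(x),x}-R(x)$ has gradient $\nabla^2R(x)x$, which is orthogonal to the fibers. So this function equals $\varphi(\nabla R(x))$ for a $C^1$ function $\varphi$ on $\mathcal M$, which we extend to a $C^1$ function near $0$. The vector $e$ is normal to $\mathcal M$ at $0$. Hence there is a $C^1$ function $\psi$ near $0$ that vanishes on $\mathcal M$ and has $\nabla\psi(0)=e$. Define
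\[
G_k:=R(x_k)+\varphi(u_k)-\ip{u_k,x_k},\qquad w_k:=\psi(u_k).
\]
Both expressions vanish if $u_k$ is replaced by $\nabla R(x_k)=u_k+z_k$. So both are $O(\norm{z_k})$, and $z_k\to0$. The first inequality in \eqref{G} follows as in Lemma \ref{gap}, and the increments of $w_k$ are given by \eqref{incr}.

\emph{Step 2.} We show that $w_k$ returns frequently to the scale $\sqrt{\theta_k}$. By \eqref{G}, we have $G_{k+1}+cG_{k+1}^2\le G_k+C\theta_k$. So there is a constant $A$ such that
\begin{equation}\label{imp}
|G_{k+1}|\ge A\sqrt{\theta_{k+1}}\quad\Longrightarrow\quad G_{k+1}\le G_k-\theta_k .
\end{equation}
Put $D_k:=G_k-A\sqrt{\theta_k}$. Since $\sqrt{\theta_k}-\sqrt{\theta_{k+1}}=o(\theta_k)$, \eqref{imp} gives $D_{k+1}\le\max\{0,D_k-\theta_k/2\}$. Hence $D_k\le0$ eventually.

Next, suppose $G_k\le-2A\sqrt{\theta_k}$ for some large $k$. Then $G_{k+1}\le G_k+C\theta_k\le-A\sqrt{\theta_{k+1}}$, so \eqref{imp} gives $G_{k+1}\le G_k\le-2A\sqrt{\theta_{k+1}}$. By induction, $G_j\le G_k<0$ for all $j\ge k$, contrary to $G_j\to0$. Thus $|G_k|\le2A\sqrt{\theta_k}$ for all large $k$.

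Let $N_k:=\lceil\theta_k^{-1/2}\rceil$. Summing \eqref{G} over $N_k$ steps gives $\sum_{j=k+1}^{k+N_k}\norm{z_j}^2\le C\sqrt{\theta_k}$, so one of these terms is at most $C\theta_k$. By \eqref{w}, for every large $k$,
\begin{equation}\label{window}
\min_{k<j\le k+N_k}|w_j|\le C\sqrt{\theta_k}.
\end{equation}

\emph{Step 3.} Let $\ell_k:=\lfloor\frac12\log_2k\rfloor$. For $k=i^2$, the events $\{\zeta_{k+1}=\dots=\zeta_{k+\ell_k}=1\}$ are independent and have probability at least $1/i$. So infinitely many of them occur almost surely. Since $\gamma<2$, we have $N_k=o(\ell_k)$, and $\theta_j/\theta_k\to1$ uniformly along these runs. Apply \eqref{window} at the start and at the middle of a run. We obtain indices $j,j'$ in the run with $j'-j\ge\ell_k/3$ and $|w_j|+|w_{j'}|\le C\sqrt{\theta_k}$. But \eqref{w} gives $|w_{j'}-w_j|\ge\theta_k\ell_k/4$. This is impossible, because $\sqrt{\theta_k}\,\ell_k\to\infty$.

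\emph{Step 4.} In case (III), we show that the noise triggers an instability, in the spirit of \cite{Pem}. The preconditioners need not converge, so we use a quadratic form that increases for all of them. Let $J:=\nabla^2R(0)$, choose $e$ with $Je=-\mu e$ and $\mu>0$, and put
\[
Q(z):=-\ip{z,J^{-1}z},\qquad\tilde z_k:=m_{k+1}+\nabla R(x_k).
\]
Since $x_k\to0$, we have $z_{k+1}=\tilde z_k+J\Delta_k+o(\norm{\Delta_k})$. So $\norm{\tilde z_k}\le C\norm{\Delta_k}$ by \eqref{res}. A second-order expansion of \eqref{dec} now gives
\[
Q(z_{k+1})-Q(\tilde z_k)=-2\ip{\tilde z_k,\Delta_k}-\ip{\Delta_k,J\Delta_k}+o(\norm{\Delta_k}^2)\ge c_0\norm{\Delta_k}^2\ge c\norm{\tilde z_k}^2,
\]
where we take $c\le1/(4\mu)$. By \eqref{incr}, $\tilde z_k=z_k+\theta_k(\zeta_{k+1}e+o(1))$. Hence $\norm{\tilde z_k}^2\ge\frac12\norm{z_k}^2-2\theta_k^2$, and
\[
Q(\tilde z_k)=Q(z_k)+\tfrac2\mu\theta_k\zeta_{k+1}\ip{e,z_k}+\tfrac1\mu\theta_k^2+o(\norm{z_k}^2+\theta_k^2).
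\]
Combining these estimates, we obtain
\[
Q(z_{k+1})\ge Q(z_k)+c(\norm{z_k}^2+\theta_k^2)+\tfrac2\mu\theta_k\zeta_{k+1}\ip{e,z_k}.
\]
Let $q_k:=Q(z_k)/\theta_k^2$. Using $|Q(z)|\le C\norm{z}^2$, Young's inequality and $\theta_{k+1}/\theta_k\to1$, we find constants $c_1,C_1>0$ with
\[
q_{k+1}\ge q_k+c_1|q_k|-C_1,\qquad\text{and}\qquad q_{k+1}\ge q_k+c_1\ \text{ if }\zeta_{k+1}\ip{e,z_k}\ge0 .
\]
The first inequality shows that $\{q_k\}$ is bounded below. Since $z_k$ is $\F_k$-measurable, the variables $\zeta_{k+1}\operatorname{sign}\ip{e,z_k}$, with $\operatorname{sign}0:=1$, are independent uniform signs. They almost surely contain arbitrarily long runs of $+1$. So $q_k\ge2C_1/c_1$ for some large $k$, and from then on $q_{k+1}\ge(1+c_1/2)q_k$. Hence $Q(z_k)=\theta_k^2q_k\to\infty$, contrary to $z_k\to0$.
\end{proof}

\subsection{Arbitrary momentum stepsizes}
Step 3 relies on the slow decay of $\{\theta_k\}$. The next theorem shows that, for the explicit scheme, faster decay does not enlarge the class of regularizers.

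\begin{theo}\label{failB}
Suppose $R_2=0$ and $P_k=\alpha I$ with $0<\alpha<2/L$. There are a problem of the form \eqref{loss}--\eqref{oracle} and an initial momentum $m_0$ such that, for every $x_0$ and every nonincreasing $\{\theta_k\}$ satisfying Assumption \ref{AF}(2), the sequence $\{x_k\}$ almost surely has a non-stationary cluster point.
\end{theo}
\begin{proof}
Take $m_0=0$ in the normalized coordinates, and argue on $\Omega_0$. We have $\ip{m_{k+1}-m_k,x_k}=o(\theta_k)$. In case (I) this holds because $m_k\in\R e$ and $p_k\to0$, and in the other cases because $x_k\to0$. By \eqref{dec}, the increments of the bounded sequence $R(x_k)+\ip{m_k,x_k}$ are at most $o(\theta_k)-c_0\norm{\Delta_k}^2$. Hence
\begin{equation}\label{small}
\textstyle\sum_{k<N}\norm{\Delta_k}^2=o(\lambda_N).
\end{equation}

\emph{Case (I).} Write $u_k=w_ke$, $s_k:=\nabla R(x_k)$, $x_k^\perp:=x_k-p_ke$ and $B_k:=\ip{s_k,x_k^\perp}$. For $|t|\le r$ we have $\nabla R(te)=0$, so cocoercivity gives $\ip{s_k,x_k-te}\ge\norm{s_k}^2/L$. For large $k$ we may take $t=p_k$ and $t=p_k\pm r/2$. This yields $B_k\ge\norm{s_k}^2/L$ and $B_k\ge\frac r2|\ip{s_k,e}|$. Since $\Delta_k=\alpha(w_{k+1}e-s_k)$, we get
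\[
\norm{x_{k+1}^\perp}^2\le\norm{x_k^\perp}^2-\alpha(2-\alpha L)B_k .
\]
Therefore $\sum_k|\ip{s_k,e}|<\infty$. So $\alpha w_{k+1}$ and $p_{k+1}-p_k$ differ by an absolutely summable sequence. Also,
\[
(p_k-p_{k-1})\chi'(p_k)=\chi(p_k)-\chi(p_{k-1})+O(\norm{\Delta_{k-1}}^2).
\]
Hence \eqref{small} gives
\begin{equation}\label{sums}
\textstyle\sum_{k\le N}w_k^2=o(\lambda_N),\qquad\sum_{k<N}w_k\chi'(p_k)=o(\lambda_N).
\end{equation}
The momentum update is $w_{k+1}=w_k-\theta_k(w_k+\chi'(p_k)+\zeta_{k+1})$. Squaring it gives
\[
\frac{w_{k+1}^2-w_k^2}{\theta_k}=-2w_k^2-2w_k\chi'(p_k)-2w_k\zeta_{k+1}+\theta_k(1+o(1)).
\]
Sum over $k<N$. The left side sums to at most $w_N^2/\theta_{N-1}$, because $\{\theta_k\}$ is nonincreasing. The right side sums to $(1+o(1))\lambda_N$, by \eqref{sums} and \eqref{slln}. Thus $w_N^2\ge\theta_{N-1}$ for all large $N$, contrary to \eqref{sums}.

\emph{Cases (II) and (III).} Let $e$ be an eigenvector of $\nabla^2R(0)$ for a negative eigenvalue. Let $\mu>0$ be smaller than the modulus of every negative eigenvalue of $\nabla^2R(0)$. For $x$ near $0$, let $\Pi(x)$ be the spectral projector of $\nabla^2R(x)$ for the eigenvalues below $-\mu$, and set $\Pi:=0$ elsewhere. Then $\Pi$ is $C^1$ near $0$, and $\Pi(0)e=e$.

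With $\tilde z_k$ as in Step 4, we have $\Delta_k=-\alpha\tilde z_k$ and $z_{k+1}=(I-\alpha\nabla^2R(x_k))\tilde z_k+O(\norm{\Delta_k}^2)$. So $\nu_k:=\Pi(x_k)z_k$ satisfies
\[
\norm{\nu_{k+1}}\ge(1+\alpha\mu)\norm{\nu_k+\theta_k\zeta_{k+1}e}-o(\theta_k)-C\norm{\Delta_k}^2 .
\]
The average of the two numbers $\norm{\nu_k\pm\theta_ke}$ is at least $\max\{\norm{\nu_k},\theta_k\}$. Half their difference is an $\F_k$-measurable number $\beta_k$ with $|\beta_k|\le\theta_k$. Therefore
\[
\norm{\nu_{k+1}}\ge\norm{\nu_k}+(\alpha\mu-o(1))\theta_k+(1+\alpha\mu)\beta_k\zeta_{k+1}-C\norm{\Delta_k}^2 .
\]
By \eqref{slln} and \eqref{small}, $\norm{\nu_N}\ge(\alpha\mu-o(1))\lambda_N\to\infty$, contrary to $z_k\to0$.
\end{proof}

\subsection{Characterization of decouplable regularizers}
We call $R$ \emph{decouplable} if all cluster points of \eqref{FW} are almost surely stationary whenever Assumptions \ref{Af} and \ref{AF} hold. The following theorem answers the question of Section 1.

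\begin{theo}\label{char}
Suppose $R$ satisfies Assumption \ref{AR} and has flat pieces. Then $R$ is decouplable if and only if it is essentially strictly convex. The equivalence remains true under either of the following restrictions.
\begin{enumerate}
\item The matrices $P_k$ come from one fixed rule, such as that of Adam, which satisfies Assumption \ref{AF}(1) whenever the stochastic subgradients are uniformly bounded.
\item $R_2=0$, and $\{\theta_k\}$ is one fixed nonincreasing schedule satisfying Assumption \ref{AF}(2).
\end{enumerate}
\end{theo}
\begin{proof}
Sufficiency is Theorem \ref{conv}. Necessity follows from Theorem \ref{failA}, also under restriction (1). Under restriction (2), it follows from Theorem \ref{failB}.
\end{proof}

For example, $\norm{x}_p^p$ with $1<p<\infty$, the elastic net and the entropy are decouplable, when used as $R_2$. Weight decay with a dead zone, $\frac\sigma2\sum_i\max\{|x_i|-\delta,0\}^2$, is not decouplable for any $\delta>0$, although it is convex and has a Lipschitz gradient.

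\section{Application: Adam with Decoupled Regularization}

Theorem \ref{char} constrains only the part of the objective that is kept out of the momentum. This suggests using the splitting $g=(f-\omega)+(R+\omega)$, for a convex function $\omega$ with Lipschitz gradient.

Let $f=\frac1N\sum_{i=1}^Nf_i$, where each $f_i$ is definable and has a bounded definable conservative field $\D_{f_i}$. Let $\D_f:=\operatorname{conv}(\frac1N\sum_i\D_{f_i})$. Fix $\eta,\varepsilon>0$, $\beta\in(0,1)$ and $v_0\ge0$. At step $k$, draw $i_k$ uniformly and independently, evaluate a fixed measurable selection $g_k\in\D_{f_{i_k}}(x_k)$, and set
\begin{equation}\label{alg}
\left\{\begin{aligned}
&m_{k+1}=(1-\theta_k)m_k+\theta_k(g_k-\nabla\omega(x_k)),\\
&v_{k+1}=(1-\beta)v_k+\beta\,g_k\odot g_k,\qquad P_k=\eta\operatorname{Diag}(\sqrt{v_{k+1}}+\varepsilon)^{-1},\\
&x_{k+1}\text{ as in \eqref{FW}, with $R_1+\omega$ in place of $R_1$.}
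\end{aligned}\right.
\end{equation}
For $\omega=0$, $R_1=\frac\sigma2\norm{\cdot}^2$ and $R_2=0$, this is the AdamD method of \cite{DXT}.

\begin{theo}\label{app}
Suppose Assumptions \ref{AR} and \ref{AF}(2) hold, and $\eta L'<2\varepsilon$, where $L'$ is a Lipschitz constant of $\nabla(R_1+\omega)$. Suppose also that one of the following holds.
\begin{enumerate}
\item $R$ is as in Theorem \ref{conv}, and $\omega=0$.
\item $R$ is convex and has flat pieces, and $\omega(x)=\rho\sqrt{1+\norm{x}^2}$ with any $\rho>0$.
\item $\omega(x)=\frac\rho2\norm{x}^2$ with $\rho>L$, and $\{x_k\}$ is almost surely bounded, as it is when $\dom R$ is bounded.
\end{enumerate}
Then almost surely the iterates of \eqref{alg} are bounded, $\{g(x_k)\}$ converges, and every cluster point of $\{x_k\}$ is a stationary point of \eqref{ROP}.
\end{theo}
\begin{proof}
We apply Theorem \ref{conv} to the loss $f-\omega$, with conservative field $\D_f-\nabla\omega$, and to the regularizer $R+\omega$. The objective and its stationary points are unchanged, and Assumption \ref{Af} holds by definability. In case (2), $R+\omega$ is strictly convex and has flat pieces. In case (3), it is strongly convex.

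Since $\{g_k\}$ is uniformly bounded, so is $\{v_k\}$, and Assumption \ref{AF}(1) holds with $b=\eta/\varepsilon$. Put $d_k:=\mathbb E[g_k|\F_k]-\nabla\omega(x_k)$ and $\xi_{k+1}:=g_k-\mathbb E[g_k|\F_k]$. The sequence $\{\nabla\omega(x_k)\}$ is bounded in all three cases, so Assumption \ref{AF}(3)--(4) holds as well.
\end{proof}

\section{Conclusion}

The property of weight decay that lets decoupled Adam-family methods converge with non-diminishing stepsizes is its strict convexity. Among definable supercoercive regularizers with flat pieces, essential strict convexity is both sufficient and necessary, whichever preconditioning rule is used. The limiting method is mirror descent in the geometry of the regularizer. When the condition fails, moving a convex term out of the momentum restores the guarantee.

In cases (I) and (II) of Lemma \ref{cases}, our negative results cover every preconditioner under a slow schedule and, for the explicit scheme, every nonincreasing schedule under a scalar preconditioner. We do not decide whether a specially designed preconditioner, combined with a fast schedule, can succeed in these cases.

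\end{document}
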